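\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\vs}{\vskip 3mm}
\newcommand{\noin}{\noindent}
\newcommand{\tb}{\textbf}
\newcommand{\pend}{\hfill$\blacksquare$}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof, with the optimal constant, of the deviation bound for the outlyingness induced winsorized mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zuo (2021) stated a finite sample error bound for the mean of a contaminated sample winsorized at $\beta$ median absolute deviations from its median. This article gives a short proof. Contamination is handled once, for fixed functions, and the random thresholds are handled by one deterministic inequality.
\vs
The constant in the original statement is too small for large $\beta$, and a normal mixture is a counterexample. Our proof gives the original inequality for exactly those $\beta$ for which it is valid. For every other $\beta$ it gives the same inequality with the smallest valid constant.
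\vs
\noin\tb{Key words and phrases:} winsorized mean, median absolute deviation, adversarial contamination, Bernstein's inequality, non-asymptotic analysis.
\vs
\noin\tb{Running title:} A short proof for the winsorized mean.
\end{abstract}

\section{Introduction}

One wild observation is enough to spoil a sample mean. An old remedy is to winsorize: observations beyond two thresholds are pulled back to them before averaging. Classically the thresholds are sample quantiles. Wu and Zuo (2009) studied thresholds built from the median and the median absolute deviation (MAD), which give an affine equivariant estimator with the highest possible breakdown point. Zuo (2021) (Z21) took up its finite sample accuracy. Our subject is the main result of that paper, its Theorem 4.1.
\vs
Let $X$ have distribution $F$, and write $F_Y^{-1}(p)=\inf\{x:P(Y\le x)\ge p\}$. Put $\mu=F_X^{-1}(1/2)$, $Z=|X-\mu|$ and $\sigma=F_Z^{-1}(1/2)$. As in Z21, $\sigma>0$.
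\vs
\noin\tb{Definition 1.1} [Wu and Zuo (2009); Z21] For $l\le u$ let $\phi_{l,u}(x)=\min\{\max\{x,l\},u\}$. Given $\beta>0$, the \emph{outlyingness induced winsorized mean} of $F$ is
\[
T(F)=E\phi_{L,U}(X),\qquad L=\mu-\beta\sigma,\quad U=\mu+\beta\sigma .
\]

Let $X_1,\dots,X_n$ be i.i.d.\ from $F$. A \emph{contaminated sample} $X_1^c,\dots,X_n^c$ is any list that differs from this one in at most $\eps n$ places. We write $\av{g}=\frac1n\sum_i g(X_i^c)$. Let $\mu'$ be the median of the $X_i^c$ and $\sigma'$ the median of the $|X_i^c-\mu'|$, the two middle values being averaged when $n$ is even. The estimator is
\[
T(F_n^c)=\av{\phi_{L',U'}},\qquad L'=\mu'-\beta\sigma',\quad U'=\mu'+\beta\sigma' .
\]

The task is to bound $|T(F_n^c)-T(F)|$ with probability $1-\delta$. Two facts suffice. \tb{(i)} A fixed bounded function obeys Bernstein's inequality on every contaminated sample, up to $\eps$ times its range. \tb{(ii)} The lower threshold acts only on the lower half of the sample, and the upper threshold only on the upper half.
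\vs
Section 2 reviews earlier work, states the bound of Z21, and shows that its constant has to depend on $\beta$. Section 3 proves (ii). Section 4 proves (i) and the main theorem. It then treats the estimation of $E(X)$ and shows that our constant is optimal; the main proof uses neither of these results. Section 5 contains concluding remarks.

\section{Earlier non-asymptotic bounds}

\noin (I) \tb{Other thresholds.} Lugosi and Mendelson (2021) (LM21) analysed winsorization at sample quantiles under contamination. They locate the thresholds by binomial counts and apply Bernstein's inequality to the clipped variables. Kock and Preinerstorfer (2025) avoid the sample splitting of LM21. Oliveira, Orenstein and Rico (2025) treat the trimmed mean, and Cat\~ao, Resende and Orenstein (2025) treat shrinkage towards a preliminary estimate. These estimators differ from that of Definition 1.1.
\vs
\noin (II) \tb{Median and MAD.} An exponential inequality for the sample MAD is due to Serfling and Mazumder (2009). Altschuler, Brunel and Malek (2019) bound the errors of the median and the MAD under contamination. The way we pass from the median to the MAD, by recentering, is standard in this literature.
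\vs
\noin (III) \tb{The bound of Z21.} Its assumptions are the following.
\vs
\tb{(A1)} $\sigma_X^2=\mathrm{Var}(X)<\infty$.
\vs
\tb{(A2)} There are $c\in(0,1/2)$ and $C_1,C_2>0$ such that, for $0<\alpha<c$,
\[
|F_X^{-1}(1/2\pm\alpha)-\mu|\le C_1\alpha,\qquad |F_Z^{-1}(1/2\pm\alpha)-\sigma|\le C_2\alpha .
\]
We write $t$ for the parameter $\eps^*$ of Z21. The parameters satisfy
\begin{equation}\label{adm}
2\eps\le t<c,\qquad 12e^{-nh(t)}<\delta<1,\qquad\text{where } h(t)=\frac{t^2}{8(1/4-t^2+t/6)} .
\end{equation}
Put $\eta=n^{-1}\log(6/\delta)$. The denominator of $h$ is concave, hence at least $2/3$ on $[0,1/2]$. So (\ref{adm}) implies
\begin{equation}\label{eta}
2\eta/3\le t^2\le t/2 .
\end{equation}
Multiplied out, Theorem 4.1 of Z21 asserts that with probability at least $1-\delta$,
\begin{equation}\label{zuo}
|T(F_n^c)-T(F)|\le\sigma_X\sqrt{2\eta}+2(|\mu|+\beta\sigma)\eta+Ct+\eps(2\beta\sigma+2Ct),
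\end{equation}
where $C=C_1+C_2$ is the constant of its Corollary 4.1. Theorem 4.2 of Z21 takes the smallest $\beta$ for which $[L,U]$ contains $F_X^{-1}(\eta/2)$ and $F_X^{-1}(1-\eta/2)$. It asserts (\ref{zuo}) with $E(X)$ in place of $T(F)$ and $2\sigma_X\sqrt{2\eta}$ added on the right.
\vs
\noin\tb{Claim 2.1} There is an $F$ satisfying (A1)--(A2) for which both assertions fail, whatever value independent of $\beta$ and $n$ is given to $C$.
\vs
\noin\tb{Proof}: Take $F=0.6\,N(0,1)+0.4\,N(0,100^2)$. Its density is positive and continuous, so (A2) holds with $c=0.45$. Also $\mu=T(F)=E(X)=0$ and $\sigma<2$. Let $\eps=1/5$, $t=2/5$, $\delta=1/2$ and $\beta\ge4$. Replace the first $n/5$ observations by $5\beta$, and let $n\to\infty$ through multiples of $5$.

An interval of length $10$ has $F$-mass below $0.616$, and below $0.02$ if it contains $5\beta$. Both $0.8\times0.616$ and $0.2+0.8\times0.02$ are less than $1/2$. By the Glivenko--Cantelli theorem, with probability tending to one (uniformly in $\beta$) no such interval holds half of the contaminated sample, and so $\sigma'>5$. With probability tending to one we also have $\mu'\ge0$ and $n^{-1}\sum_{i>n/5}|X_i|\le E|X|$. Then $U'\ge5\beta$, and $\phi_{L',U'}(x)\ge\min\{x,U'\}$ gives
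\[
T(F_n^c)\ge\beta-E|X| .
\]
For large $n$, both asserted bounds are at most $0.9\beta+C+1$. The first therefore fails for a large fixed $\beta$. The second fails because its $\beta$ tends to infinity with $n$. \pend
\vs
\noin\tb{Remarks 2.1}
\begin{itemize}
\item[(i)] The gap lies in Lemma 4.1(ii) of Z21, which claims $|\sigma'-\sigma|\le C_2t/\beta$. Its proof works at level $t/\beta$ but keeps the failure probability of level $t$. It also omits the error from centering at $\mu'$ rather than $\mu$.
\item[(ii)] Z21 writes $t<1/2$ but applies (A2) at $\alpha=t$, so the condition $t<c$ is implicit there. It cannot be dropped. Let $X$ take the values $-1,0,1$ with probabilities $0.45,0.1,0.45$. Then $T(F)=0$, and (A2) holds with $c=0.05$ and arbitrarily small $C_1,C_2$. Moving $n/10$ points from $-1$ to $1$ gives $T(F_n^c)=1$ with probability tending to one. For $\beta=1$ and $t=0.2$, the right side of (\ref{zuo}) tends to $0.2+0.24\,C$.
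\end{itemize}

\section{The two halves of the winsorized mean}

The following inequality replaces the random thresholds by fixed ones. It holds for every sample. We write $x_+=\max\{x,0\}$.
\vs
\noin\tb{Claim 3.1} If $V\ge\max\{L,\mu'\}$, then
\[
T(F_n^c)\le\av{\phi_{L,V}}+\tfrac12\big[(L'-L)_++(U'-V)_+\big].
\]
\noin\tb{Proof}: Let $d=\phi_{L',U'}-\phi_{L,V}$. Since $L'\le\mu'\le\min\{U',V\}$,
\begin{align*}
d(x)&=\max\{x,L'\}-\max\{x,L\}\le(L'-L)_+ &&\text{for }x\le\mu',\\
d(x)&\le\min\{x,U'\}-\min\{x,V\}\le(U'-V)_+ &&\text{for }x\ge\mu'.
\end{align*}
Of the $i$th smallest and the $i$th largest point, one is at most $\mu'$ and the other is at least $\mu'$. Add their two bounds and average over $i=1,\dots,n$. \pend

\section{Main results}

We use one external result, the same one as Z21.
\vs
\noin\tb{Lemma 4.0 (Bernstein's inequality)} [Boucheron, Lugosi and Massart (2013), Chapter 2] If $Y_1,\dots,Y_n$ are independent with $EY_i=0$, $\mathrm{Var}(Y_i)\le\nu$ and $Y_i\le b$, where $b>0$, then for $x>0$,
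\[
P\Big(\frac1n\sum_{i=1}^nY_i\ge x\Big)\le\exp\Big(-\frac{nx^2}{2\nu+2bx/3}\Big).
\]

\noin\tb{Lemma 4.1} Let $g$ be a fixed measurable function with values in an interval of length $b>0$ and with $\mathrm{Var}\,g(X)\le\nu$, and let $x>0$. Outside an event of probability at most $\exp(-nx^2/(2\nu+2bx/3))$, every contaminated sample satisfies
\begin{equation}\label{fixed}
\av{g}<Eg(X)+x+b\eps .
\end{equation}
In particular, under (A1), for fixed $l<u$ and with probability at least $1-\delta/6$,
\begin{equation}\label{clip}
\av{\phi_{l,u}}\le E\phi_{l,u}(X)+\sigma_X\sqrt{2\eta}+(u-l)(\eps+2\eta/3).
\end{equation}
\noin\tb{Proof}: Contamination changes the average of $g$ by at most $b\eps$, so (\ref{fixed}) follows from Lemma 4.0. For $x=\sqrt{2\nu\eta}+2b\eta/3$ we have $x(x-2b\eta/3)\ge2\nu\eta$, so the failure probability is at most $e^{-n\eta}=\delta/6$. As $\phi_{l,u}$ is $1$-Lipschitz, we may take $\nu=\sigma_X^2$. \pend
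\vs
To state the main theorem, put
\[
R=\sigma_X\sqrt{2\eta}+2\beta\sigma\Big(\eps+\frac{2\eta}3\Big),\qquad
K=\max\Big\{C_1,\frac{C_1+\beta C}{2}\Big\},\qquad w=(C_1t-\beta\sigma)_+ .
\]
\noin\tb{Theorem 4.1} Assume (A1), (A2) and (\ref{adm}), and let $\beta>0$. With probability at least $1-\delta$, every contaminated sample satisfies
\begin{equation}\label{main}
|T(F_n^c)-T(F)|\le R+Kt+w\eps .
\end{equation}
Consequently (\ref{zuo}) holds for every $\beta$ with $K$ in place of $C$, and it holds as it stands whenever $\beta\le1+C_2/C$.
\vs
\noin\tb{Proof}: By (A2), for $0<\alpha\le t$ each of the four events
\begin{equation}\label{four}
X>\mu+C_1\alpha,\qquad X<\mu-C_1\alpha,\qquad Z>\sigma+C_2\alpha,\qquad Z<\sigma-C_2\alpha
\end{equation}
has probability at most $1/2-\alpha$. Take $\alpha=t$ and apply (\ref{fixed}) to their indicators, with $b=1$, $\nu=1/4-t^2$ and $x=t/2$. Outside an event of probability $4e^{-nh(t)}<\delta/3$, each of the four conditions is met by fewer than half of the contaminated points. So $\mu'$ is within $C_1t$ of $\mu$, and the median of the $|X_i^c-\mu|$ is within $C_2t$ of $\sigma$. Recentering at $\mu'$ moves each of these distances, and hence their median, by at most $C_1t$. Thus
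\begin{equation}\label{medmad}
|\mu'-\mu|\le C_1t,\qquad|\sigma'-\sigma|\le Ct .
\end{equation}
It follows that $L'-L$, $U'-U$ and their sum $2(\mu'-\mu)$ are all at most $2Kt$.

If $w=0$, then $\mu'\le U$. Claim 3.1 with $V=U$, followed by (\ref{clip}), gives
\begin{equation}\label{chain}
T(F_n^c)\le\av{\phi_{L,U}}+Kt\le T(F)+R+Kt .
\end{equation}

If $w>0$, take the same two steps with $V=U+w=\mu+C_1t\ge\mu'$. Now $L'-L\le V-L=2C_1t-w$, so $0$, $L'-L$, $U'-V$ and the sum of the last two are all at most $2Kt-w$. The first step of (\ref{chain}) therefore gains $w/2$. The second step loses $w(\eps+2\eta/3)$ through the range, and by (\ref{four}) it loses
\[
\int_U^VP(X>x)\,dx\le\int_U^V\Big(\frac12-\frac{x-\mu}{C_1}\Big)dx\le\frac{w(1-t)}2
\]
through the expectation. By (\ref{eta}) the net loss is at most $w\eps$.

The list (\ref{four}) is unchanged when $(X,\mu)$ is replaced by $(-X,-\mu)$. So the lower deviation obeys the same bound, at the price of one more use of (\ref{clip}). The total failure probability is at most $\delta/3+2\delta/6<\delta$, which proves (\ref{main}). The last assertion follows because $w\le Kt$, and because $K\le C$ exactly when $\beta\le1+C_2/C$. \pend
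\vs
\noin\tb{Remarks 4.1}
\begin{itemize}
\item[(i)] If a factor of two in the constant does not matter, Claim 3.1 and the two cases can be skipped. With $D=(C_1+\beta C)t$, (\ref{medmad}) gives
\begin{equation}\label{slide}
\phi_{L',U'}\le\phi_{L+D,U+D}\le\phi_{L,U}+D .
\end{equation}
Then (\ref{clip}) and reflection yield $|T(F_n^c)-T(F)|\le R+D$ at once.
\item[(ii)] Monotone comparison with fixed thresholds, as in (\ref{slide}), is a familiar device for quantile winsorization; see LM21 and Cheng, Hu and Huang (2026).
\end{itemize}

The next result replaces Theorem 4.2 of Z21, whose choice of $\beta$ satisfies the tail condition below.
\vs
\noin\tb{Theorem 4.2} In the setting of Theorem 4.1, suppose that $P(X<L)\le\eta/2$ and $P(X>U)\le\eta/2$. Then with probability at least $1-\delta$,
\[
|T(F_n^c)-E(X)|\le\sigma_X\sqrt\eta+R+Kt+w\eps .
\]
If $\beta\ge1$ and $4Ct\le\sigma$, then $Kt+w\eps$ may be replaced by $4Ct\,\sigma_X/\sigma$.
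\vs
\noin\tb{Proof}: With $p=P(X>U)\le\eta/2<1/2$, the Cauchy--Schwarz inequality gives
\[
(1-p)E(X-U)_+\le E\big[(X-U)(\mathbf 1\{X>U\}-p)\big]=\mathrm{Cov}(X,\mathbf 1\{X>U\})\le\sigma_X\sqrt{p(1-p)} .
\]
So $E(X-U)_+$ lies in $[0,\sigma_X\sqrt\eta\,]$, and likewise $E(L-X)_+$. Their difference is $E(X)-T(F)$, and Theorem 4.1 gives the first assertion.

For the second, note that $D\le2\beta Ct\le\beta\sigma/2$. Hence
\[
\phi_{L+D,U+D}(X)\le\phi_{L,U}(X)+D\,\mathbf 1\{Z>\beta\sigma/2\}.
\]
Since $EZ\le E|X-EX|\le\sigma_X$, Markov's inequality bounds the mean of the last term by $4Ct\,\sigma_X/\sigma$. Now use the first inequality of (\ref{slide}), apply (\ref{clip}) to $\phi_{L+D,U+D}$, and reflect. \pend
\vs
Finally, the constant $K$ cannot be lowered.
\vs
\noin\tb{Theorem 4.3} Let $\beta\ge1$, $C_1,C_2>0$ and $0\le K'<K$. There are an $F$ satisfying (A1)--(A2) with these constants, parameters satisfying (\ref{adm}), and a contamination for which (\ref{zuo}), with $K'$ in place of $C$, fails with probability greater than $\delta$. Hence the assertion (\ref{zuo}) with $C=C_1+C_2$ is valid for all such $F$ if and only if $\beta\le1+C_2/C$.
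\vs
\noin\tb{Proof}: Here $2K=C_1+\beta C$. Fix $\theta\in(0,1)$ with $(1+\theta)K/2>K'$. For a small rational $t>0$ put $\eps=t/2$, $c=2t$ and $\rho=4Cc$. Write $\Delta_x$ for the unit mass at $x$, and for $0\le u<c$ define
\begin{align*}
G_u={}&2c\,\mathrm{Unif}[-\rho-C_2c,-\rho+C_2c]+(\tfrac12-3c-u)\Delta_{-\rho/2}\\
&+2c\,\mathrm{Unif}[-C_1c,C_1c]+(\tfrac12-c+u)\Delta_{2\beta\rho}.
\end{align*}
The components are listed from left to right, and the uniform ones have densities $1/C_2$ and $1/C_1$. The median of $G_u$ is $C_1u$. The two middle components are nearest to it and have total mass $1/2-c-u$. The first component is next nearest, so the MAD is $\rho+Cu$. Both medians are unique. The same count shows that $F=G_0$ satisfies (A2) with equality.

Let $\phi_u$ be the clipping function of $G_u$. Its upper threshold is $\beta\rho+2Ku<2\beta\rho$, and its lower threshold lies in $[-\beta\rho-2Ku,-\beta\rho]$. So $\phi_u-\phi_0$ equals $2Ku$ on the last component, vanishes on the middle two, and is at least $-2Ku$ on the first. As $\phi_u$ is nondecreasing,
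\[
T(G_u)-T(F)\ge\int(\phi_u-\phi_0)\,dF\ge(1-6c)Ku .
\]

Put $v=\theta t/2$, $u=v+\eps$ and $\delta=13e^{-nh(t)}$. Since $\mu=0$ and $\sigma,\sigma_X=O(t)$, (\ref{eta}) shows that the right side of (\ref{zuo}) with $K'$ is at most a number $B=K't+O(t^2)$ that does not depend on $n$. The distributions $G_v$ and $F$ differ only by moving mass $v$ between two atoms of mass $1/2+O(t)$. Therefore
\[
\kappa:=\int\log\frac{dG_v}{dF}\,dG_v=\frac{\theta^2t^2}2+O(t^3),\qquad\text{while}\qquad h(t)=\frac{t^2}2+O(t^3).
\]
Fix $t$ so small that $T(G_u)-T(F)>B$ and $\kappa<h(t)$, and choose $\kappa'\in(\kappa,h(t))$.

Let $n\to\infty$ with $\eps n$ an integer. Contaminate by moving $\eps n$ points from $-\rho/2$ to $2\beta\rho$, or all of them if there are fewer. Let $A_n$ be the set of clean samples for which $T(F_n^c)-T(F)>B$. If the clean sample is drawn from $G_v$, the contaminated empirical distribution function converges uniformly to that of $G_u$, almost surely. By uniqueness its median and MAD converge too, so $T(F_n^c)\to T(G_u)$ and $G_v^n(A_n)\to1$. By the law of large numbers, $dG_v^n/dF^n\le e^{n\kappa'}$ with $G_v^n$-probability tending to one. Hence, for large $n$,
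\[
F^n(A_n)\ge(1-o(1))e^{-n\kappa'}>\delta .
\]
For the last assertion, take $K'=C$ when $\beta>1+C_2/C$, and use Theorem 4.1 otherwise. \pend

\section{Concluding remarks}

\noin\tb{What has been simplified.} The only earlier argument for this theorem that we know of is that of Z21. It splits the error into three sums, two of which involve the random thresholds, and bounds them through four lemmas and a corollary. Contamination is treated once for the thresholds and again for the average at those thresholds. Here contamination is treated in one sentence, in Lemma 4.1, and only for fixed functions. That lemma is applied to four indicators and two clipping functions, and the three sums give way to the single line (\ref{chain}). Bernstein's inequality and the counts at levels $1/2\pm t$ are taken over from Z21.
\vs
\noin\tb{The role of $\beta$.} An error in the MAD is multiplied by $\beta$ in the thresholds, and almost half of the data may lie beyond one threshold. This accounts for the term $\beta C/2$ in $K$. Theorems 4.1 and 4.3 show that (\ref{zuo}) needs exactly this correction.
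\vs
\noin\tb{Sub-Gaussian performance.} The qualitative conclusion of Z21 survives. For its choice of $\beta$, Chebyshev's inequality and $|\mu-EX|\le\sigma_X$ give $\beta\sigma\le\sigma_X(1+\sqrt{2/\eta})$. Without contamination, $t=2\sqrt\eta$ satisfies (\ref{adm}) and $4Ct\le\sigma$ once $\eta$ is small. For $\beta\ge1$, the second part of Theorem 4.2 then bounds the error in estimating $E(X)$ by an absolute constant times $(1+C/\sigma)\,\sigma_X\sqrt{\log(6/\delta)/n}$.

\end{document}
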